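# Weak Clients Can Help: Tight Rank Requirements for Federated Learning with Heterogeneous Low-rank Models

Claude

*Autonomous unpublished manuscript*

## Abstract

FedHM sends each client a truncated SVD of the server model and averages the low-rank models that come back. Its guarantee concerns stationarity and counts differences in rank as error. This paper determines how much rank the scheme needs to match the loss of the best rank-$s$ model from every initialization. We consider one layer, losses with restricted condition number $\kappa$, and clients that train their factors to a second-order stationary point with Frobenius decay centered at the received model. Success is measured by the clients' average loss in the best round. For the best choice of at most $\Gamma$ rank levels and their weights, a largest rank of order

$$s\,\kappa^{1+1/(2^\Gamma-1)}$$

is necessary and sufficient. Equal ranks therefore need $s\kappa^2$, while halving the rank of a small fraction of the clients lowers the requirement to $s\kappa^{4/3}$. The lower bound is an attracting fixed point for identical quadratic losses, and it exists for all weights and decay strengths. When the decay strength equals the smoothness constant, we also determine the requirement of every rank distribution up to absolute constants. Finally, with the plain gradient steps analyzed for FedHM, at any fixed learning rate, even the weakest client needs rank of order $s\kappa^2$.

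## 1 Introduction

In federated learning (FL), a server repeatedly distributes a model, lets clients train it on private data, and averages the results [2]. Devices differ in the model size they can afford. FedHM, proposed by Yao et al. [1], handles this by truncating the SVD of the server's weights at $\Gamma$ different ranks. Each client trains the factors of one truncation, and the server averages their products.

The analysis in [1] bounds the gradient with respect to the factors, up to an error caused by truncation. Such a bound does not control the loss, since zero factors are stationary for every objective. It also treats weak clients purely as a cost, as does later work on truncation bias and rank collapse [6, 7]. The experiments in [1], however, report nearly the same good accuracy at every model size. We therefore ask how far the stationarity guarantee can be strengthened: for which $s$ does the scheme reach the loss of the best rank-$s$ model, and how does the answer depend on the clients' ranks?

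For a single rank, known results point to an overhead of $\kappa^2$, where $\kappa$ is the condition number [8, 9, 11, 12]. Centralized methods reduce it to $\kappa$ through specially designed shrinkage [9, 10]. Our key observation is that the FedHM server performs shrinkage on its own, because a singular direction loses weight whenever some clients drop it. Plain gradient steps at a fixed learning rate cannot exploit this in the worst case. Clients can exploit it after one change to their regularizer, and the gain is then governed by the number of rank levels.

The contributions are the following, for one layer under restricted strong convexity and smoothness. (1) With Frobenius decay centered at the received model and local training to second-order stationarity, we prove a linear rate toward the best rank-$s$ loss, with no truncation error. (2) We construct attracting fixed points showing that the rank condition in this guarantee is tight for every population, when the decay strength equals the smoothness constant. (3) We show that the optimal overhead with $\Gamma$ levels, over all weights and decay strengths, is $\kappa^{1+1/(2^\Gamma-1)}$. (4) We show that the unmodified gradient steps of [1], at a fixed learning rate, need overhead $\kappa^2$ at the weakest client.

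## 2 Federated Learning with Heterogeneous Ranks

### 2.1 Overview

The model is a matrix $W\in\mathbb R^{m\times n}$, such as a fully connected layer or an unrolled convolution. Client $p$ has a loss $f_p$, a rank $r_p\in\{1,\dots,\min(m,n)\}$, and a weight $\alpha_p>0$, with $\sum_p\alpha_p=1$. We call the list $(r_p,\alpha_p)_p$ a *population*. Its distinct ranks $R_1<\dots<R_\Gamma=R$ are its *levels*. The objective and the benchmark are

$$f=\sum_p\alpha_pf_p,\qquad \mathrm{OPT}_s=\min_{\operatorname{rank}Y\le s}f(Y).$$

We write $\|\cdot\|$ for the Frobenius norm and $[W]_r$ for a rank-$r$ truncated SVD of $W$.

### 2.2 Local Factorized Training

In round $t$, client $p$ receives $Z_{p,t}=[W_t]_{r_p}$. It starts from the spectral initialization, which gives each factor the square roots of the singular values.

**Plain Steps.** In the version analyzed in [1, Algorithm 2], the client takes $E$ gradient steps of size $\eta$ on $(U,V)\mapsto f_p(UV^\top)$. We use exact gradients.

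**Anchored Training.** The general algorithm of [1] leaves the local optimizer open and adds the Frobenius decay $\frac\lambda2\|UV^\top\|^2$ of [3]. We center this penalty at the received model, as in FedProx [4]:

$$h_{p,t}(X)=f_p(X)+\frac\lambda2\|X-Z_{p,t}\|^2,\qquad\lambda\ge0. \tag{1}$$

The client returns a second-order stationary point of $(U,V)\mapsto h_{p,t}(UV^\top)$, meaning zero gradient and positive semidefinite Hessian. It works only with factors of width $r_p$, and it needs neither an SVD nor a global minimizer. The case $\lambda=0$ is FedHM with local training run to convergence.

### 2.3 Model Aggregation

The server is unchanged. It forms the products $X_{p,t+1}=UV^\top$ and sets

$$W_{t+1}=\sum_p\alpha_pX_{p,t+1}.$$

## 3 Theoretical Analysis

### 3.1 Convergence Analysis

**Assumption 1.** Each $f_p$ is twice continuously differentiable. There are constants $0<\mu\le L$ such that, for all $X,X'$ of rank at most $R$,

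$$\frac\mu2\|X'-X\|^2\le f_p(X')-f_p(X)-\langle\nabla f_p(X),X'-X\rangle\le\frac L2\|X'-X\|^2 .$$

Put

$$\kappa=\frac L\mu,\qquad\delta=\frac{\mu}{\mu+\lambda},\qquad\beta=\frac{L+\lambda}{\mu+\lambda}.$$

Let $r,r'$ be the ranks of two independent clients drawn with probabilities $\alpha_p$. The population enters the analysis through

$$G(k)=\delta k+\mathbb E\,(k-r)_+,\qquad \Lambda=\mathbb E\,\frac1{G(\max\{r,r'\})},\qquad Q=\frac\Lambda\delta+\frac1{R_1}. \tag{2}$$

Clients of rank below $k$ increase $G(k)$. This is how weak clients help in the next theorem.

**Theorem 1.** *Let Assumption 1 hold and suppose $1800\,\beta^2Q\,s\le1$. For anchored training from any $W_0$, any $Y$ of rank at most $s$, and any $T\ge1$,*

$$\min_{1\le t\le T}\sum_p\alpha_pf_p(X_{p,t})\le f(Y)+\frac{\mu+\lambda}2\Big(1-\frac\delta3\Big)^T\|W_0-Y\|^2 .$$

*Suppose also that each $f_p$ is convex and that $\sum_p\alpha_p\|\nabla f_p(W_t)-\nabla f(W_t)\|^2\le\zeta^2$ for all $t$. Then $\min_{1\le t\le T}f(W_t)$ obeys the same bound with $3\zeta^2/(4(\mu+\lambda))$ added.*

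The first bound evaluates each client's model on its own data and needs no similarity between clients. With identical losses, it says that some model of rank at most $R$ competes with the best rank-$s$ model.

### 3.2 Lower Bounds

A bad fixed point is of little interest if a small perturbation escapes it, so we ask for stability.

**Definition 1.** Let the clients perform anchored training by gradient flow on their factors. A fixed point $W^*$ is a *trap* if the following hold for every $W_0$ in some neighborhood of it:

- each local product converges to a strict local minimizer of (1) among matrices of rank at most $r_p$;
- $W_t\to W^*$.

The *models* of the trap are $W^*$, the truncations $[W^*]_{r_p}$, and the clients' outputs $X_p^*$. Its *yield* is the largest value of

$$\frac{f(0)-\ell}{f(0)-\mathrm{OPT}_s},$$

where $\ell$ ranges over the values of $f$ at these models and the average $\sum_p\alpha_pf_p(X^*_p)$.

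Factors of a local minimizer are second-order stationary. Hence a trap of yield below one rules out the conclusion of Theorem 1. All losses in our lower bounds are quadratics on $(R+s)\times(R+s)$ matrices, with Hessian eigenvalues in $[\mu,L]$.

**Theorem 2.** *For every population, $\lambda\ge0$, $\kappa>1$ and $s\ge1$, there are client losses with a trap of yield at most*

$$\frac{16\,\delta}{(\beta-1)^2\Lambda\,s}.$$

To compare the two theorems, put $s^\star=\delta/(\beta^2\Lambda)$. Theorem 1 applies when $s\le\min\{s^\star,R_1/\beta^2\}/3600$. For $\kappa\ge3$ and $\lambda\le L$ we have $\beta-1\ge\beta/3$, so Theorem 2 gives a trap of yield at most $144s^\star/s$.

The condition $s\le R_1$ is also necessary. Otherwise take $f_p(X)=\frac\mu2\|X-Y\|^2$ with $Y$ of rank $s$, which the weakest clients cannot fit. Since $\beta<2$ at $\lambda=L$, we obtain the following.

**Corollary 1.** *Let $\lambda=L$ and $\kappa\ge3$. For every population, the threshold on $s$ for the first guarantee of Theorem 1 to hold for all dimensions, losses and initial models is $\min\{s^\star,R_1\}$, up to absolute constants.*

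Our main result optimizes over the population.

**Theorem 3.** *Let $\kappa\ge3$, $s\ge1$, $\Gamma\ge1$ and $\chi=1/(2^\Gamma-1)$.*

*(a) Suppose $2^{\Gamma-1}\le\kappa$, and let $R\ge5\cdot10^5\,s\kappa^{1+\chi}$ be a multiple of $2^{\Gamma-1}$. Take $\lambda=L$, levels $R_k=2^{k-\Gamma}R$, and weights satisfying*

$$\sum_{p:\,r_p\le R_k}\alpha_p=4^{k-\Gamma}(\kappa+1)^{-(2^{\Gamma-k}-1)\chi},\qquad k=1,\dots,\Gamma. \tag{3}$$

*Then the rank condition of Theorem 1 holds.*

*(b) For every population with at most $\Gamma$ levels and largest rank $R$, and every $\lambda\ge0$, there is one loss, shared by all clients, with a trap of yield at most*

$$\frac{4R}{s\,\kappa^{1+\chi}}+\frac4{\sqrt\kappa}.$$

For example, let $\kappa\ge256$ and $R\le s\kappa^{1+\chi}/16$. Then no model of the trap achieves more than half the loss decrease of the best rank-$s$ model.

The restriction on $\Gamma$ in (a) costs nothing. Already $\Gamma=\lceil\log_2(1+\log_2\kappa)\rceil$ gives $\kappa^\chi\le2$, and (b) shows that more levels cannot improve the order $s\kappa$.

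The last result concerns the unmodified local steps.

**Theorem 4.** *Fix a population, $\eta>0$, $E\ge1$, $\kappa>1$ and $s\ge1$. There is one loss, shared by all clients, for which FedHM with plain steps has a locally attracting fixed point $W^*$. At this point every client receives and returns $W^*$, and*

$$f(0)-f(W^*)\le\frac{4R_1}{s\kappa^2}\,\big(f(0)-\mathrm{OPT}_s\big).$$

All gradients with respect to the factors vanish at this point. The stationarity guarantee of [1] therefore cannot be upgraded to a comparison with any rank above $4R_1/\kappa^2$, however strong the other clients are. The scale of this loss is chosen after $\eta$ and $E$.

## 4 Examples and Analysis

**Table 1:** Largest rank needed to compete with rank $s$, up to absolute constants, for anchored training with $\lambda=L$ and large $\kappa$.

| Population | Required $R$ |
|---|---|
| One level | $s\kappa^2$ |
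| Levels $R/8,R/4,R/2,R$ with equal weights | $s\kappa^2$ |
| Best two levels | $s\kappa^{4/3}$ |
| Best three levels | $s\kappa^{8/7}$ |
| Best four levels | $s\kappa^{16/15}$ |
| Ranks $R/2+1,\dots,R$ with equal weights | $s\kappa\log\kappa$ |
| Best population | $s\kappa$ |

**Effect of Weak Clients.** Let $R$ be a sufficiently large constant multiple of $s\kappa^{4/3}$. If every client has rank $R$, Theorem 3(b) gives a trap whose yield tends to zero as $\kappa$ grows. Now halve the rank of clients with total weight $(\kappa+1)^{-1/3}/4$. By Theorem 3(a), this cheaper system succeeds from every initialization, for all losses satisfying Assumption 1.

**Effect of Aggregation Weights.** The experiments of [1] use four halving levels with equal or nearly equal weights. For equal weights, (2) gives

$$\frac1{16\delta R_1}\le\Lambda\le\frac1{\delta R_1}.$$

This proves the second row of the table. Theorem 2 then gives a trap of yield at most $256R_1/(s(\kappa-1)^2)$ for every $\lambda$. The same four levels with the weights (3) attain $\kappa^{16/15}$. In our setting, halving the ranks is an optimal choice, and the weights are what should change.

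**Evenly Spread Ranks.** Let $M=R/2$ and weight the ranks $M+1,\dots,2M$ equally. Then $G(M+k)=\delta(M+k)+k(k-1)/(2M)$. If $\delta M^2\ge1$,

$$\Lambda\asymp\frac1M\sum_{k=1}^M\frac{k}{\delta M^2+k^2}\asymp\frac{\log\kappa}{R}.$$

Smaller $M$ is excluded by Theorem 3(b). This population is within a logarithm of the optimum without tuned weights.

## 5 Related Work

**Heterogeneous Low-rank Training.** FlexLoRA [5] applies the same truncate-and-average rule to adapters. FedHL [6] studies its truncation bias and changes the aggregation to obtain stationarity bounds. Wu et al. [7] show that directions held by only some clients can decay geometrically, and they reweight the average to prevent it. Theorem 4 uses this rank collapse. Theorem 3 shows that, under anchored training, the same dilution can remove bad fixed points.

**Thresholding Methods.** Jain et al. [8] prove that hard thresholding with overhead $O(\kappa^2)$ competes with the best sparse or low-rank solution. The closest work to ours is by Liu and Barber [9]. They show that $\kappa^2$ is tight for hard thresholding and that order $\kappa$ is optimal among thresholding operators. Our form of guarantee and our telescoping argument follow theirs. Axiotis and Sviridenko [10] obtain linear dependence on $\kappa$ by adaptive regularization.

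Linear overhead is thus known for centralized methods. In FL, Tong et al. [11] analyze a single sparsity level, with overhead $\kappa^2$ and an additive error. To our knowledge, the improvement through heterogeneous ranks, the threshold in Corollary 1, and the dependence on $\Gamma$ are new.

**Low-rank Factorization.** Zhang [12] shows that overparameterizing by more than $(\kappa-1)^2/4$ removes spurious second-order points in the positive semidefinite case. Lemma 1 is essentially due to Ha et al. [13], and we include its short proof. The equation for the product under gradient flow appears in [14]. The form of $\Lambda$ was suggested by Sawyer's duality for nonincreasing functions [15]. A similar recursion of exponents occurs for batched bandits [16].

## 6 Conclusion and Limitations

Under anchored training, $\Gamma$ well-weighted rank levels reduce the rank overhead of FedHM from $\kappa^2$ to $\kappa^{1+1/(2^\Gamma-1)}$, and no choice of ranks, weights or decay strength does better.

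The analysis assumes one layer, restricted strong convexity, full participation and exact local stationarity. It does not cover deep networks, and its constants are large. The lower bounds concern the algorithms of Section 2 and an open set of initial models. They do not estimate the chance of failure from a random start. Finally, changing the weights changes $f$ when the clients' losses differ. In that case (3) should be realized through the assignment of ranks to clients.

## Appendix A Convergence Analysis

### A.1 Notation and Definitions

The symbol $\mathbb E$ denotes the average over clients with weights $\alpha_p$. Singular values $\sigma_i$ are in nonincreasing order, and $\|\cdot\|_2$ and $\|\cdot\|_*$ are the operator and nuclear norms. We use Mirsky's inequality

$$\sum_i(\sigma_i(W)-\sigma_i(X))^2\le\|W-X\|^2.$$

In particular, $\sum_{i>k}\sigma_i(W)^2\le\|W-X\|^2$ if $X$ has rank at most $k$.

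Define

$$F_i=\Pr(r<i),\qquad N(k)=\Pr(r\le k),\qquad g_i=\delta+F_i,\qquad x_i=\mathbb E\,\frac{\mathbf 1\{r\ge i\}}{G(r)}.$$

Then $g_i$ is nondecreasing, $x_i$ is nonincreasing, and $G(k)=\sum_{i\le k}g_i$. Moreover,

$$\sum_ig_ix_i^2=\Lambda,\qquad\frac\Lambda2\le\mathbb E\,x_r=\mathbb E\frac{N(r)}{G(r)}\le\Lambda,\qquad\frac{N(k)^2}{G(k)}\le\Lambda. \tag{4}$$

Indeed, the first sum equals $\mathbb E[G(\min\{r,r'\})/(G(r)G(r'))]$. The middle expectation is the contribution to $\Lambda$ from the event $r'\le r$. The last inequality follows by restricting to the event $\max\{r,r'\}\le k$.

### A.2 Convergence Proofs

We first bound the part of the gradient that local training leaves unused.

**Lemma 1.** *Let $X=UV^\top$ be the output of anchored training at rank $r$, and let $H=\nabla h_{p,t}(X)$. Under Assumption 1, $X^\top H=0$ and $\|H\|_2\le(L+\lambda)\sigma_r(X)$.*

*Proof.* Stationarity gives $HV=0$ and $U^\top H=0$. Apply the upper bound of Assumption 1 along the curve $(U+\tau U')(V+\tau V')^\top$ and let $\tau\to0$. Second-order stationarity gives

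$$0\le\langle H,U'V'^\top\rangle+\frac{L+\lambda}2\|U'V^\top+UV'^\top\|^2. \tag{5}$$

Assume $H\ne0$, and choose unit singular vectors $a,b$ with $a^\top Hb=-\|H\|_2$. Then $a$ is orthogonal to the range of $U$.

If $\operatorname{rank}X<r$, one factor has a nontrivial kernel. By symmetry, say $Vc=0$ with $\|c\|=1$. Then $U'=Kac^\top$ and $V'=bc^\top$ violate (5) for large $K$.

So $\sigma=\sigma_r(X)>0$. Let $u,v$ be its unit singular vectors, and put $c=U^\top u/\sigma$ and $d=V^\top v/\sigma$. Then $Vc=v$, $Ud=u$ and $c^\top d=1/\sigma$. With $U'=ac^\top$ and $V'=bd^\top$, inequality (5) reads $0\le-\|H\|_2/\sigma+L+\lambda$. ∎

The next lemma is the main step. It charges the clients' smallest singular values to the spread of their models. Clients of different ranks can agree closely only if the stronger ones have small trailing singular values.

**Lemma 2.** *Let $2s\le R_1$, $\operatorname{rank}Y\le s$ and $\operatorname{rank}X_p\le r_p$. For every matrix $W$,*

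$$\mathbb E\big[\sigma_{r_p}(X_p)\,\|X_p-Y\|\big]\le7\sqrt Q\,\Big(\mathbb E\|X_p-W\|^2+\delta\|W-Y\|^2\Big).$$

*Proof.* Put $\omega_p=g_{r_p}/G(r_p)$. We claim that

$$\mathbb E\frac1{G(r)}\le Q,\qquad\mathbb E\,\omega_p\le2\delta Q,\qquad\max_p\omega_p\le2Q. \tag{6}$$

On the event $N(r)\ge\delta$ we have $1/G(r)\le N(r)/(\delta G(r))$, which contributes at most $\Lambda/\delta$ by (4). The complementary event has probability at most $\delta$, and $1/G(r)\le1/(\delta R_1)$. This proves the first bound.

The second follows from the first, (4), and $g_r\le\delta+N(r)$.

For the third, note that $\delta/G(r)\le1/R_1$. The ratio $N(r)/G(r)$ is at most $1/R_1$ if $N(r)<\delta$. Otherwise it is at most $N(r)^2/(\delta G(r))\le\Lambda/\delta$. This proves (6).

Now write

$$v_p=\|X_p-W\|,\quad D=\|W-Y\|,\quad A=\sqrt\delta\,D,\quad B=(\mathbb Ev_p^2)^{1/2},\quad\mathcal E=A^2+B^2.$$

Applying Mirsky's inequality to $Y$ and to each $X_p$ gives

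$$\sum_{i>s}g_i\sigma_i(W)^2=\delta\sum_{i>s}\sigma_i(W)^2+\mathbb E\sum_{i>r_p}\sigma_i(W)^2\le\mathcal E. \tag{7}$$

Let $\bar\sigma_p=G(r_p)^{-1}\sum_{s<i\le r_p}g_i\sigma_i(W)$. By Cauchy–Schwarz, (4), (6) and (7),

$$\mathbb E\,\bar\sigma_p=\sum_{i>s}g_ix_i\sigma_i(W)\le\sqrt{\Lambda\mathcal E}\le\sqrt{\delta Q\mathcal E},\qquad\mathbb E\,\bar\sigma_p^2\le\mathbb E\frac{\mathcal E}{G(r)}\le Q\mathcal E. \tag{8}$$

We also have $\sum_{s<i\le r_p}g_i=G(r_p)-\delta s\ge G(r_p)/2$ and $\sum_{i\le r_p}g_i^2\le g_{r_p}G(r_p)$. Monotonicity of singular values, Cauchy–Schwarz and Mirsky's inequality now give

$$\sigma_{r_p}(X_p)\le\frac2{G(r_p)}\sum_{s<i\le r_p}g_i\sigma_i(X_p)\le2\big(\bar\sigma_p+\sqrt{\omega_p}\,v_p\big).$$

Multiply by $\|X_p-Y\|\le D+v_p$ and average. By (6) and (8), the four resulting terms sum to at most

$$2\sqrt Q\,\big(A\sqrt{\mathcal E}+B\sqrt{\mathcal E}+\sqrt2AB+\sqrt2B^2\big)\le2(2+\sqrt2)\sqrt Q\,\mathcal E\le7\sqrt Q\,\mathcal E.$$

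Here we used $A+B\le\sqrt{2\mathcal E}$ and $B\le\sqrt{\mathcal E}$. ∎

**Proof of Theorem 1.** The hypothesis implies $2s\le R_1$ and $14\beta\sqrt{sQ}\le1/3$.

Suppose $X^\top H=0$, and let $\Pi$ project onto the orthogonal complement of the range of $X$. The matrix $\Pi Y=\Pi(Y-X)$ has rank at most $s$, so

$$|\langle H,Y\rangle|=|\langle H,\Pi Y\rangle|\le\sqrt s\,\|H\|_2\,\|X-Y\|. \tag{9}$$

Put $D_t=\|W_t-Y\|$ and $S_t=\mathbb E\|X_{p,t}-W_t\|^2$.

*Truncation.* For $Z=Z_{p,t}$ we have $Z^\top(W_t-Z)=0$ and $\|W_t-Z\|_2\le\sigma_{r_p}(Z)$. Also,

$$\|Z-Y\|^2=D_t^2-\|W_t-Z\|^2+2\langle W_t-Z,Y\rangle.$$

By (9) and Lemma 2, the average of the last term is at most $\frac13(\mathbb E\|W_t-Z_{p,t}\|^2+\delta D_t^2)$. Hence

$$\mathbb E\|Z_{p,t}-Y\|^2\le(1+\delta/3)D_t^2. \tag{10}$$

*Local training.* Let $X=X_{p,t+1}$ and $H=\nabla h_{p,t}(X)$. Since $\langle H,X\rangle=0$, Assumption 1 gives

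$$h_{p,t}(Y)\ge f_p(X)+\langle H,Y\rangle+\frac{\mu+\lambda}2\|X-Y\|^2.$$

By Lemma 1 and (9),

$$\frac{2\big(f_p(X)-f_p(Y)\big)}{\mu+\lambda}\le(1-\delta)\|Z_{p,t}-Y\|^2-\|X-Y\|^2+2\beta\sqrt s\,\sigma_{r_p}(X)\|X-Y\|.$$

*Aggregation.* Average this inequality over clients. Since $W_{t+1}$ is the mean of their models, $\mathbb E\|X-Y\|^2=D_{t+1}^2+S_{t+1}$. By Lemma 2, the last term averages to at most $\frac13(S_{t+1}+\delta D_{t+1}^2)$.

Let $q=1-\delta/3$. Using (10) and $(1-\delta)(1+\delta/3)\le q^2$, we obtain

$$\Delta_t:=\frac{2\big(\mathbb Ef_p(X_{p,t+1})-f(Y)\big)}{\mu+\lambda}+\frac23S_{t+1}\le q^2D_t^2-qD_{t+1}^2.$$

Telescoping gives $\sum_{t<T}q^{-t-2}\Delta_t\le D_0^2$, so $\min_{t<T}\Delta_t\le q^TD_0^2$. This proves the first claim.

For the second, convexity and $\mathbb E(W_t-X_{p,t})=0$ give

$$f(W_t)-\mathbb Ef_p(X_{p,t})\le\mathbb E\langle\nabla f_p(W_t)-\nabla f(W_t),W_t-X_{p,t}\rangle\le\zeta\sqrt{S_t}\le\frac{\mu+\lambda}3S_t+\frac{3\zeta^2}{4(\mu+\lambda)}.$$

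The term in $S_t$ is already included in $\frac{\mu+\lambda}2\Delta_{t-1}$. ∎

**Proof of Theorem 3(a).** Here $\delta=1/(\kappa+1)$ and $\beta<2$. Let $N_k$ be the right side of (3), also for $k=0$. This sequence increases from $N_0\le\delta$ to $N_\Gamma=1$, and

$$N_k^2/N_{k-1}=4^{k-\Gamma+1}\delta^{-\chi}.$$

We have $G(R_k)\ge N_{k-1}R_k/2$. For $k\ge2$ this holds because $R_k-R_{k-1}=R_k/2$, and for $k=1$ because $G(R_1)=\delta R_1$. Therefore

$$\Lambda\le\sum_{k=1}^\Gamma\frac{N_k^2}{G(R_k)}\le\frac{8\delta^{-\chi}}R\sum_{k=1}^\Gamma2^{k-\Gamma}\le\frac{16\delta^{-\chi}}R.$$

Since $1/R_1\le\kappa/R$ and $1/\delta\le2\kappa$, we get $Q\le65\kappa^{1+\chi}/R$. The claim follows from $1800\cdot4\cdot65<5\cdot10^5$. ∎

## Appendix B Lower Bound Analysis

### B.1 Construction of Traps

Let $n=R+s$. For $a\in\mathbb R^n$, define the loss

$$f^{a}(X)=\frac\mu2\sum_i(X_{ii}-a_i)^2+\frac L2\sum_{i\ne j}X_{ij}^2.$$

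Client $p$ will have loss $f^{a^p}$. Put $\bar a=\mathbb E\,a^p$. For any set $J$ of $s$ indices, the diagonal matrix with entries $\bar a_j$ on $J$ shows that

$$f(0)-\mathrm{OPT}_s\ge\frac\mu2\sum_{j\in J}\bar a_j^2. \tag{11}$$

We work in the orthogonal basis of matrices $e_ie_i^\top$ and $e_ie_j^\top\pm e_je_i^\top$ for $i<j$. One calculation linearizes both truncation and local training.

**Lemma 3.** *Let $\gamma\ge1$, $1\le r<n$ and $b\in\mathbb R^n_{\ge0}$, with $b_j<\gamma b_i$ whenever $i\le r<j$. For $B$ near $\operatorname{diag}(b)$, consider*

$$q_B(X)=\frac12\sum_i(X_{ii}-B_{ii})^2+\frac\gamma2\sum_{i\ne j}(X_{ij}-B_{ij})^2$$

*on the manifold of rank-$r$ matrices. It has a unique critical point near $X^\circ=\operatorname{diag}(b_1,\dots,b_r,0,\dots,0)$. This point is a strict local minimizer, depends smoothly on $B$, and equals $X^\circ$ at $B=\operatorname{diag}(b)$. Its derivative there is diagonal in the above basis, with eigenvalues*

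- *$1$, if all indices are at most $r$;*
- *$0$, if all indices exceed $r$;*
- *$\big(1\mp b_j/(\gamma b_i)\big)^{-1}$, if $i\le r<j$.*

*Proof.* Partition matrices after row and column $r$. Near $X^\circ$, a rank-$r$ matrix satisfies $X_{22}=X_{21}X_{11}^{-1}X_{12}$. The entries $\xi_{ij}$ of $X-X^\circ$ in the other three blocks are therefore coordinates on the manifold.

Put $\Delta=B-\operatorname{diag}(b)$. Up to a function of $\Delta$ and terms of order at least three in $(\xi,\Delta)$, the objective is

$$\frac12\sum_{i\le r}(\xi_{ii}-\Delta_{ii})^2+\frac\gamma2\sum_{i\ne j,\ \min(i,j)\le r}(\xi_{ij}-\Delta_{ij})^2-\sum_{i\le r<j}\frac{b_j}{b_i}\xi_{ij}\xi_{ji}.$$

Its Hessian in $\xi$ is positive definite because $b_j/b_i<\gamma$, so the implicit function theorem applies.

The linearized stationarity equations are $\xi_{ij}=\Delta_{ij}$ for $i,j\le r$, and

$$\Big(1\mp\frac{b_j}{\gamma b_i}\Big)(\xi_{ij}\pm\xi_{ji})=\Delta_{ij}\pm\Delta_{ji}\qquad(i\le r<j).$$

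The block $X_{22}$ is of second order. ∎

Put

$$\theta=\beta-1=\delta(\kappa-1)>0,\qquad\phi_i=\delta+(1-\delta)F_i.$$

Note that $\phi_i\le1$, with equality for $i>R$. The next lemma builds a trap from any positive nonincreasing sequence.

**Lemma 4.** *Let $y_1\ge\dots\ge y_R>0$ and $0\le c_p<y_{r_p}$. Define*

$$u_i=\frac{y_i}{\phi_i+\theta},\qquad\delta a_i^p=\phi_iu_i\quad(i\le R),\qquad\delta a_j^p=c_p\quad(j>R).$$

*Let $w_i=(1-F_i)u_i$ for $i\le R$ and $w_i=0$ otherwise. Then $W^*=\operatorname{diag}(w)$ is a trap. For each of its models $M$ and each client $p$,*

$$f_p(0)-f_p(M)\le\frac\mu\delta\sum_{i\le R}\phi_iu_i^2. \tag{12}$$

*Proof.* *Fixed point.* The sequence $w$ is nonincreasing and drops strictly after each $r_p$. So $W\mapsto[W]_{r_p}$ is continuous near $W^*$, and it is the map of Lemma 3 with $\gamma=1$ and $b=w$.

Up to an additive constant, the local objective with anchor $Z$ is $(\mu+\lambda)q_B$, where

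$$\gamma=\beta,\qquad B_{ii}=\delta a_i^p+(1-\delta)Z_{ii},\qquad B_{ij}=\frac{1-\delta}\beta Z_{ij}\quad(i\ne j).$$

At $Z=[W^*]_{r_p}$ the matrix $B$ is diagonal. Its entries are $u_i$ for $i\le r_p$ and $\delta a_j^p$ for $j>r_p$. By construction,

$$\delta a_j^p<y_i=(\phi_i+\theta)u_i\le\beta u_i\qquad(i\le r_p<j). \tag{13}$$

Lemma 3 therefore gives a strict local minimizer $X_p(W)$, smooth near $W^*$, with

$$X_p^*=X_p(W^*)=\operatorname{diag}(u_1,\dots,u_{r_p},0,\dots,0).$$

These matrices average to $W^*$.

*Local training reaches $X_p(W)$.* The spectral initialization satisfies $U^\top U=V^\top V$, and gradient flow preserves this identity. The product then obeys

$$\dot X=-(XX^\top)^{1/2}\nabla h(X)-\nabla h(X)(X^\top X)^{1/2},$$

where $h$ is the local objective. This is a smooth flow on the rank-$r_p$ manifold, and $h$ decreases strictly away from critical points.

For $W=W^*$ the solution is diagonal and supported on the first $r_p$ entries. These start at $w_i>0$ and satisfy $\dot X_{ii}=-2(\mu+\lambda)X_{ii}(X_{ii}-u_i)$. Hence the solution tends to $X_p^*$.

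Fix a small closed ball around $X_p^*$ in the manifold. At some finite time the trajectory is inside this ball, with $h$ below its minimum on the boundary. By continuity, the same holds for all $W$ near $W^*$. The trajectory then stays in the ball and converges to the only critical point there, which is $X_p(W)$.

*Attraction.* One round is the map $W\mapsto\mathbb EX_p(W)$. If $\lambda=0$, it is constant near $W^*$, so assume $\lambda>0$.

By Lemma 3, its derivative at $W^*$ is diagonal in our basis. The eigenvalue on $e_ie_i^\top$ is $(1-\delta)(1-F_i)\in[0,1)$. For $i<j$, the eigenvalues vanish if $i>R$, and otherwise they equal

$$\frac{1-\delta}\beta\Bigg[1-F_j+\sum_{p:\ i\le r_p<j}\frac{\alpha_p}{\big(1\mp\frac{w_j}{w_i}\big)\big(1\mp\frac{\delta a_j^p}{\beta u_i}\big)}\Bigg]. \tag{14}$$

Both are nonnegative, and the minus signs give the larger one. From $1-\phi_i=(1-\delta)(1-F_i)>0$ and the monotonicity of $y$,

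$$1-\frac{w_j}{w_i}\ge1-\frac{(1-\phi_j)(\phi_i+\theta)}{(1-\phi_i)(\phi_j+\theta)}=\frac{\beta(\phi_j-\phi_i)}{(1-\phi_i)(\phi_j+\theta)}.$$

This also holds for $j>R$, where $w_j=0$ and $\phi_j=1$. From (13),

$$1-\frac{\delta a_j^p}{\beta u_i}>\frac{1-\phi_i}\beta.$$

Thus each denominator in (14) exceeds $(\phi_j-\phi_i)/(\phi_j+\theta)$. The clients in the sum have total weight $(\phi_j-\phi_i)/(1-\delta)$. So the sum is strictly below $(\phi_j+\theta)/(1-\delta)$, which is also true when it is empty. It follows that (14) is strictly below

$$\frac{(1-\phi_j)+(\phi_j+\theta)}\beta=1.$$

The derivative has norm less than one, and the round map is a contraction near $W^*$.

*Loss.* Each model is diagonal, with entries $z_i\in[0,u_i]$ for $i\le R$ and zeros afterwards. Hence

$$f_p(0)-f_p(M)=\mu\sum_{i\le R}\big(a_i^pz_i-z_i^2/2\big)\le\mu\sum_{i\le R}a_i^pu_i,$$

which is (12). ∎

### B.2 Lower Bound Proofs

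**Proof of Theorem 2.** Apply Lemma 4 with $y_i=x_i$ and $c_p=x_{r_p}/\sqrt2$. Since $\phi_i\le g_i$ and $u_i\le x_i/\theta$, the right side of (12) is at most $\mu\Lambda/(\delta\theta^2)$ by (4).

For $j>R$, (4) gives $\delta\bar a_j\ge\Lambda/(2\sqrt2)$. By (11),

$$f(0)-\mathrm{OPT}_s\ge\frac{\mu s\Lambda^2}{16\delta^2}.$$

Dividing the two bounds proves the theorem. ∎

**Proof of Theorem 3(b).** Fewer levels only increase $\chi$, so assume there are exactly $\Gamma$. Define

$$\psi_i=\frac{\phi_i}{\phi_i+\theta}\quad(i\le R),\qquad\psi_i=1\quad(i>R).$$

This sequence is nondecreasing and changes only just after a level. It starts at $1/\kappa$, whatever the value of $\lambda$.

Let $\pi_0=1/\kappa$ and $\pi_k=\psi_{R_k+1}$, so that $\pi_\Gamma=1$. Then

$$\prod_{k=1}^\Gamma\Big(\frac{\pi_k^2}{\pi_{k-1}}\Big)^{2^{k-1}}=\frac{\pi_\Gamma^{2^\Gamma}}{\pi_0}=\kappa.$$

The exponents sum to $2^\Gamma-1$, so some $k$ satisfies $\pi_k^2\ge\kappa^\chi\pi_{k-1}$. In particular, $\pi_k\ge\kappa^{-1/2}$.

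Let $J=\{R_k+1,\dots,R_k+s\}$ and $0<\varepsilon<1$. Apply Lemma 4 with

$$y_i=\begin{cases}1,&i\le R_k+s,\\ \varepsilon,&i>R_k+s,\end{cases}\qquad c_p=(1-\varepsilon)y_R.$$

All clients now have the same vector $a$. If $J$ extends beyond $R$, then $y_R=1$. So in every case $\delta a_j\ge(1-\varepsilon)\psi_j$ for $j\in J$, and (11) gives

$$f(0)-\mathrm{OPT}_s\ge\frac{\mu(1-\varepsilon)^2}{2\delta^2}\sum_{j\in J}\psi_j^2.$$

On the other hand, $\phi_iu_i^2\le\psi_iy_i^2/\theta$, and $\psi_i\le\pi_{k-1}$ for $i\le R_k$. The right side of (12) is therefore at most

$$\frac{\mu}{\delta^2(\kappa-1)}\Big(R\pi_{k-1}+\sum_{j\in J}\psi_j+R\varepsilon^2\Big).$$

We have $\psi_j\ge\pi_k$ on $J$. As $\varepsilon\to0$, the ratio of the last two bounds thus tends to at most

$$\frac2{\kappa-1}\Big(\frac{R\pi_{k-1}}{s\pi_k^2}+\frac1{\pi_k}\Big)\le\frac3\kappa\Big(\frac R{s\kappa^\chi}+\sqrt\kappa\Big).$$

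A sufficiently small $\varepsilon$ gives the stated constant $4$. ∎

**Proof of Theorem 4.** Write $r=R_1$. Choose $\varepsilon>0$ so small that

$$\eta L\varepsilon\le\frac14,\qquad\varrho:=(1-N(r))(1+\eta L\varepsilon)^{2E}<1.$$

Let $a$ have $r$ entries equal to $\varepsilon$, then $s$ entries equal to $\kappa\varepsilon/2$, then zeros. Give every client the loss $f^a$, and let $W^*=\varepsilon\operatorname{diag}(I_r,0)$.

The gradient at $W^*$ has operator norm $L\varepsilon/2$ and is supported outside the first $r$ rows and columns. So every client receives and returns $W^*$. We have $f(0)-f(W^*)=\mu r\varepsilon^2/2$, while (11) gives $f(0)-\mathrm{OPT}_s\ge\mu s\kappa^2\varepsilon^2/8$. It remains to prove attraction.

*The weakest clients.* Let $\Phi(Z)$ be the output of a rank-$r$ client that receives $Z$. It is unchanged by a common orthogonal rotation of the initial factors, and it is smooth on the rank-$r$ manifold near $W^*$.

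Linearize one gradient step at $U=V=\sqrt\varepsilon\,[I_r\ 0]^\top$. The perturbation of the product is multiplied by

- $1-2\eta\mu\varepsilon$ on $e_ie_i^\top$, for $i\le r$;
- $1-2\eta L\varepsilon$ on $e_ie_j^\top\pm e_je_i^\top$, for $i<j\le r$;
- $1-\eta(L\varepsilon\mp\mu a_j)$ on $e_ie_j^\top\pm e_je_i^\top$, for $i\le r<j$.

All these numbers lie in $[1/2,1)$. Hence there is $\varrho'<1$ such that $\|\Phi(Z)-W^*\|\le\varrho'\|Z-W^*\|$ near $W^*$.

*The other clients.* For $W$ near $W^*$, put $Z=[W]_r$, $z=\|Z-W^*\|$ and $\tau=\|W-Z\|_*$. Split each client's factors into the first $r$ columns $(U_1,V_1)$ and the remaining columns $(U_2,V_2)$. Initially $(U_1,V_1)$ is common to all clients, and $\|U_2\|^2+\|V_2\|^2\le2\tau$.

If $W$ is close enough to $W^*$, the gradient of $f$ has operator norm at most $L\varepsilon$ during all $E$ steps. Each step then multiplies $\|U_2\|^2+\|V_2\|^2$ by at most $(1+\eta L\varepsilon)^2$. Throughout local training,

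$$\|U_2V_2^\top\|_*\le(1+\eta L\varepsilon)^{2E}\tau.$$

The update of $(U_1,V_1)$ depends on the remaining columns only through this product. It therefore ends within $O(\tau)$ of the factors of a rank-$r$ client.

*Aggregation.* It follows that

$$\mathbb E[U_1V_1^\top]=(\mathbb EU_1)(\mathbb EV_1)^\top+O(\tau^2)=\Phi(Z)+O(\tau).$$

The matrix $(\mathbb EU_1)(\mathbb EV_1)^\top$ has rank at most $r$. Only clients of total weight $1-N(r)$ have extra columns. Since the truncated SVD is also a best approximation in nuclear norm, the next server model satisfies

$$\tau^+\le\varrho\tau+O(\tau^2),\qquad z^+\le\varrho'z+C\tau$$

for a constant $C$. For a sufficiently large constant $C'$, the quantity $z+C'\tau$ contracts geometrically near $W^*$. Hence $W^*$ is locally attracting. ∎
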